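# Truncated Alternating Phase Descent with Generative Priors Recovers Exactly in log* m Phase Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase retrieval becomes a linear inverse problem once the phases are known. Alternating methods guess the phases, solve the linear problem by least squares, and repeat. We ask how many guesses are needed when the signal lies in the range of a generative network. We show that if the small measurements are discarded before the first iteration, the error decays like the reciprocal of a tower of exponentials. The signal is recovered exactly after $\log^* m$ phase updates, where $m$ is the number of real Gaussian measurements and $\log^*$ is the iterated logarithm. This holds for every ReLU generator, from a start at any fixed acute angle to the signal, with $O(kd\log n)$ measurements and no resampling. We prove that this count is tight up to an additive constant. We also find the sharp exponent in the method's trade-off between oversampling and a fixed number of updates.

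## 1. Introduction

### 1.1 Motivation

In real phase retrieval, an unknown $x^*\in\mathbb R^n$ must be recovered from
$$y_i=|\langle a_i,x^*\rangle|,\qquad i=1,\dots,m.$$
We take the rows $a_i$ of the matrix $A$ to be independent standard Gaussian vectors. Recovery with $m<n$ requires a prior. Following [1, 2], we assume that $x^*$ lies in the range $\mathcal M$ of a generator $G:\mathbb R^k\to\mathbb R^n$.

Hyder, Shah, Hegde and Asif [1] proposed alternating phase gradient descent (APGD):
$$p_t=\operatorname{sign}(Ax_t),\qquad x_{t+1}\in\arg\min_{x\in\mathcal M}\|Ax-p_t\odot y\|. \tag{1}$$
They state a local linear convergence theorem for a projected gradient variant, but they do not analyze (1).

Iteration (1) has a discrete character. The phase vector takes finitely many values, and as soon as it is correct, the next solve returns $x^*$. Every phase update costs one linear inverse problem over $\mathcal M$, so the number of updates is a natural measure of work.

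These linear problems are overdetermined, so we need not determine every phase. The hardest phases belong to the smallest $y_i$. This suggests our question: *if those measurements are given up, how few phase updates suffice, and how does the answer depend on $m$?*

### 1.2 Our contributions

We study truncated APGD, which runs (1) only on the measurements above a fixed cutoff. Write $\exp^{(j)}$ and $\log^{(j)}$ for $j$-fold iterates. Let $\log^*m$ be the least $j$ with $\exp^{(j)}(1)\ge m$. Let $\theta<\pi/2$ be the angle between $x_0$ and $x^*$, and let $K$ be the complexity of the prior. For a $d$-layer ReLU network of polynomial width, $K=O(kd\log n)$.

- With $m\ge C(\theta)K$ measurements, truncated APGD returns $x^*$ after $\log^*m$ updates (Theorem 1). The inner problems need only be solved to constant relative accuracy.
- With a fixed cutoff, $\log^*m-O(1)$ updates are necessary, even for linear generators (Theorem 2).
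- For fixed $T\ge2$, the threshold for recovery in $T$ updates with the best admissible cutoff is
$$m=K\big(\log^{(T-1)}K\big)^{\alpha(\theta)+o(1)},\qquad \alpha(\theta)=\min\Big\{\tan^2\theta,\ \frac1{2\cos^2\theta}\Big\}$$
(Theorem 3). For example, if $\theta<\pi/4$, two updates suffice with $K\log K$ measurements and three with $K\log\log K$.

### 1.3 Prior work

Alternating minimization goes back to Gerchberg and Saxton [3]. Linear convergence was proved with resampling in [4], without resampling in [5], and for sparse signals in [6]. Cai, Li, Lu and You [7] proved exact termination of a sparse variant in $O(\log m+\log(\|x^*\|/x^*_{\min}))$ steps, where $x^*_{\min}$ is the smallest nonzero magnitude in $x^*$.

The closest results on speed are [8, 9]. Ghosh and Ramchandran [8] proved superlinear convergence for mixed linear regression. Chandrasekher, Pananjady and Thrampoulidis [9] showed that the local order for real phase retrieval is exactly $3/2$. Both use fresh samples at each step and impose no prior. Newton-type methods converge quadratically [10, 11]. All these guarantees give at best doubly exponential error decay. To our knowledge, a tower rate is new even when $\mathcal M=\mathbb R^n$.

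Discarding unreliable measurements is an established idea [12, 13, 14]. In those works the discarded set changes with the iterate. Ours is fixed, which preserves a rotational symmetry. We exploit that symmetry with the conditioning technique from the analysis of message passing [15, 16, 17]. The form used here requires no continuity of the update map, which matters because $\mathcal M$ is nonconvex.

Generative priors for phase retrieval were analyzed in [18], and initialization in [19]. As in [1], we assume an initial vector and a solver for the inner problem. Our counts concern least-squares solves. With no prior and a good anchor vector, a single linear program also recovers the signal [20].

## 2. Algorithm

We normalize $\|x^*\|=1$. We assume that $x^*\in\mathcal M$ and that $\mathcal M$ is covered by $N$ affine subspaces of dimension at most $k$, where $k\ge1$. Let $K\ge k+\log N$.

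A ReLU layer of width $w$ cuts each linear region of $\mathbb R^k$ into at most $(w+1)^k$ pieces. Hence a $d$-layer network has $N\le(w+1)^{kd}$, whatever its weights and biases. Sparse vectors and $\mathcal M=\mathbb R^n$ are also covered.

The initial vector $x_0$ is fixed and makes an angle $\theta\in(0,\pi/2)$ with $x^*$. Its length plays no role, so we write $x_0=x^*+(\tan\theta)v$ with $v\perp x^*$ and $\|v\|=1$.

Below, $\Phi$ is the standard normal distribution function, and $C,c$ are positive absolute constants. The vector $w_S$ is $w$ with the entries outside $S$ set to zero.

### 2.1 Truncation step

Choose a cutoff $\tau$ and retain the rows with $y_i\ge\tau$. Let $\ell$ be their number, $B\in\mathbb R^{\ell\times n}$ their submatrix and $\bar y$ their measurements. Each row is retained with probability $q=2\Phi(-\tau)$. We call $\tau$ *admissible* if
$$\tau\ge C_0\max\{1,\tan\theta\}\qquad\text{and}\qquad qm\ge C_0K,$$
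where $C_0$ is a sufficiently large absolute constant.

### 2.2 Phase update

We set $p_t=\operatorname{sign}(Bx_t)$, with $\operatorname{sign}(0)=1$.

### 2.3 Signal update

We set $x_{t+1}=\mathrm{Solve}(B,p_t\odot\bar y)$. Here $\mathrm{Solve}$ is a measurable map into $\mathcal M$ with two properties.

**(S1)** $\mathrm{Solve}(UB,Uz)=\mathrm{Solve}(B,z)$ for every orthogonal $U$.

**(S2)** $\|B\,\mathrm{Solve}(B,z)-z\|^2\le(1+10^{-4})\inf_{x\in\mathcal M}\|Bx-z\|^2$.

Any method that sees the data only through the function $x\mapsto\|Bx-z\|$ satisfies (S1). We call the solver *exact* if it returns a minimizer.

> **Algorithm 1: Truncated APGD**
>
> **Inputs:** $y,A,G,x_0,\tau,T$. **Output:** $x_T$.
> 1. Form $B$ and $\bar y$ from the rows with $y_i\ge\tau$.
> 2. For $t=0,\dots,T-1$, set $p_t\leftarrow\operatorname{sign}(Bx_t)$ and $x_{t+1}\leftarrow\mathrm{Solve}(B,p_t\odot\bar y)$.

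### 2.4 Analysis

The mechanism is simple. If an error of size $r$ were independent of the rows, it would flip a retained phase with probability about $e^{-\tau^2/2r^2}$. The next error would then be exponentially small in $1/r^2$. The difficulty is that the error depends on the rows through all earlier nonconvex solves.

**Theorem 1.** *Let $\tau$ be admissible. Put $\lambda_0=\tau^2/(25\tan^2\theta)$ and $\lambda_{t+1}=e^{\lambda_t}$. With probability at least $1-C(qm)^{-1/2}$, for all $t\ge1$,*
$$\|x_t-x^*\|\le\tau/\sqrt{\lambda_t},\qquad\text{and}\qquad x_t=x^*\ \text{ if }\ \lambda_t>\ell.$$
*In particular, if $\tau=C_0\max\{1,\tan\theta\}$ and $m\ge C_0K/q$, then $x_T=x^*$ for $T=\log^*m$.*

Throughout the proofs we condition on $Ax^*$, so that $\ell$ and $b=Bx^*$ are fixed. We assume $qm/2\le\ell\le2qm$, which fails with probability at most $5/(qm)$. Then
$$B=b\,x^{*\top}+W,\qquad |b_i|\ge\tau,$$
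where $W$ has independent $\mathcal N(0,I-x^*x^{*\top})$ rows. Define
$$u_t=B(x_t-x^*),\qquad S_t=\{i:p_{t,i}\ne\operatorname{sign}b_i\},\qquad e_t=p_t\odot\bar y-b=-2b_{S_t}.$$
The vector $e_t$ is the *phase noise* of [1]. Since $Bx_t=b+u_t$,
$$b_iu_{t,i}\le-b_i^2\qquad\text{for } i\in S_t. \tag{2}$$
Finally, put $g_0=Wv$, so that $u_0=(\tan\theta)g_0$, and put $H=\lfloor\sqrt\ell\rfloor$.

**Proof of Theorem 1.** Lemma 2 below extends $g_0$ to independent standard Gaussian vectors $g_0,g_1,\dots$ and supplies an event $\mathcal E$, on which we work. Put $Z_{t,i}=(\sum_{s\le t}g_{s,i}^2)^{1/2}$. Say that *step $t$ has level $\lambda$* if
$$|b_i|\le\frac{\tau Z_{t,i}}{5\sqrt\lambda}\qquad\text{for all } i\in S_t.$$
By (2), step $0$ has level $\lambda_0$.

For $1\le t\le H$ and $i\in S_t$, inequality (2) and Lemma 2(c) give $|b_i|/2\le2.5\|u_t\|Z_{t,i}/\sqrt\ell$. Hence
$$\|u_t\|^2\le\frac{\tau^2\ell}{625\lambda}\quad\Longrightarrow\quad\text{step $t$ has level }\lambda. \tag{3}$$

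Now suppose step $t<H$ has a fixed level $\lambda\ge t+10$. Outside an event of probability $4/\ell$, Lemmas 1 and 2(b) give
$$\|e_t\|^2\le\tau^2\ell e^{-\lambda},\qquad \|u_{t+1}\|^2\le\frac{\tau^2\ell}{625e^{\lambda}}. \tag{4}$$
So step $t+1$ has level $e^\lambda$, and $\|x_{t+1}-x^*\|^2\le\tau^2e^{-\lambda}$ by Lemma 2(a).

If $e^\lambda>\ell$, then $\|e_t\|<\tau$, which forces $e_t=0$. By Lemma 2(a,b), all later iterates then equal $x^*$.

For large $C_0$ we have $\lambda_t\ge t+10$ and $\lambda_t>\exp^{(t)}(1)$. The induction therefore ends within $\log^*\ell\le H$ steps, and a union bound completes the proof. ∎

We now prove the two lemmas.

**Lemma 1 (phase noise).** *Let $g_0,\dots,g_t$ be independent standard Gaussian vectors, and fix $\lambda\ge t+10$. Outside an event of probability $4/\ell$, if step $t$ has level $\lambda$, then $\|e_t\|^2\le\tau^2\ell e^{-\lambda}$.*

*Proof.* Let $X_i=Z_{t,i}^2\mathbf 1\{Z_{t,i}^2\ge25\lambda\}$. We have $z^4\le128e^{z^2/8}$ and $\mathbb E e^{Z_{t,i}^2/4}=2^{(t+1)/2}$. Therefore
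$$\mathbb EX_i\le\mathbb EX_i^2\le128\cdot2^{(t+1)/2}e^{-25\lambda/8}\le e^{-2\lambda}.$$
By Chebyshev's inequality, $\sum_iX_i\le\ell e^{-\lambda}$ with probability at least $1-4/\ell$.

At level $\lambda$, every $i\in S_t$ has $Z_{t,i}^2\ge25\lambda$, because $|b_i|\ge\tau$. Hence $\|e_t\|^2\le\frac{4\tau^2}{25\lambda}\sum_iX_i$. ∎

**Lemma 2 (structure of the error).** *Put $\rho=1/100$ and $S=\bigcup_{t\ge0}S_t$. On an enlarged probability space there are independent standard Gaussian vectors $g_0=Wv,g_1,g_2,\dots$ and an event $\mathcal E$ of probability at least $1-C/\ell$ on which the following hold.*

*(a) For $x\in\mathcal M$ and $u=B(x-x^*)$, we have $\|u\|^2\ge\ell\|x-x^*\|^2/5$ and $\|u_S\|\le1.5\rho\|u\|$.*

*(b) $\|e_0\|\le\rho\tau\sqrt\ell$. For all $t\ge0$, $\|u_{t+1}\|\le\|e_t\|/25$ and $\|e_{t+1}\|\le2\|e_t\|/25$.*

*(c) The matrix $\Gamma=[g_0,\dots,g_H]$ has norm at most $2\sqrt\ell$. For $1\le t\le H$,*
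$$u_t=\gamma b+\varphi+\sum_{s\le t}\beta^{(t)}_sg_s,$$
*where $\gamma$ is a scalar, $\varphi$ is supported on $S$, and*
$$|\gamma b_i+\varphi_i|\le|b_i|/2\ \text{ for all }i,\qquad\|\beta^{(t)}\|\le2.5\|u_t\|/\sqrt\ell.$$

*Proof.* **Step 1: the Gaussian vectors.** For a subspace $V\subset\mathbb R^\ell$, let $O(V)$ be the group of orthogonal matrices that fix $V$ pointwise. We use the following fact.

*If the law of a random matrix $X$ is invariant under left multiplication by $O(V)$, and $Y$ consists of some of its columns, then the law of $X$ given $Y$ is invariant under $O(V+\operatorname{span}Y)$.*

Indeed, $X$ has the law of $UX$, where $U$ is an independent Haar element of $O(V)$. Given $X$ and $UY$, the matrix $U$ is uniform on the coset $O(V+\operatorname{span}UY)\,U$. Left multiplication by that subgroup preserves this distribution.

Let $V_t=\operatorname{span}(b,e_0,\dots,e_t,g_0,\dots,g_t)$. Let $\mathcal F_t$ be generated by $g_0,\dots,g_t$ and $u_1,\dots,u_t$; it determines $V_t$. We construct the $g_t$ so that, given $\mathcal F_t$, the law of $B$ is $O(V_t)$-invariant. For $t=0$ this holds because $B=bx^{*\top}+g_0v^\top+W(I-vv^\top)$, and the last term is rotation invariant and independent of $g_0$.

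Assume it for $t$ and condition on $\mathcal F_t$. Every $U\in O(V_t)$ fixes $b+e_t$. By (S1), replacing $B$ with $UB$ therefore replaces $u_{t+1}$ with $Uu_{t+1}$.

Let $\Pi$ project onto $V_t^\perp$, and let $g'$ be an independent standard Gaussian vector. Set
$$g_{t+1}=(I-\Pi)g'+\|\Pi g'\|\frac{\Pi u_{t+1}}{\|\Pi u_{t+1}\|},$$
or $g_{t+1}=g'$ if $\Pi u_{t+1}=0$. The law of $[B,u_{t+1},g_{t+1}]$ is $O(V_t)$-invariant. Moreover, $g_{t+1}$ and $g'$ have the same component in $V_t$, and their components in $V_t^\perp$ have the same length. Thus $g_{t+1}$ is standard Gaussian given $\mathcal F_t$.

The fact above, with $Y=[u_{t+1},g_{t+1}]$, continues the induction. By construction, almost surely,
$$u_{t+1}\in V_t+\operatorname{span}(g_{t+1}). \tag{5}$$

**Step 2: the event $\mathcal E$.** Fix $\sigma\in(0,\rho^2/64]$ with $\sigma\log(e/\sigma)\le\rho^2/256$, and put $c_1=\rho^2/512$. Call $w$ *spread* if
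$$|\langle w,b\rangle|\le\rho\|w\|\|b\|\qquad\text{and}\qquad\|w_J\|\le\rho\|w\|\ \text{ whenever }|J|\le\sigma\ell.$$

An $r\times j$ standard Gaussian matrix has largest singular value at most $\sqrt r+\sqrt j+z$. If $r\ge j$, its smallest is at least $\sqrt r-\sqrt j-z$. Each bound fails with probability at most $e^{-z^2/2}$ [21].

Let $F$ be an $\ell\times j$ standard Gaussian matrix with $1\le j\le c_1\ell$. Apply these bounds with $z=\rho\sqrt\ell/8$ to $F$, to $b^\top F/\|b\|$, and to all submatrices of $\lfloor\sigma\ell\rfloor$ rows. There are at most $(e/\sigma)^{\sigma\ell}$ such submatrices. With probability at least $1-4e^{-2c_1\ell}$, the singular values of $F$ lie in $[\sqrt\ell/2,2\sqrt\ell]$, and every vector in its range is spread.

The projection of $\mathcal M-x^*$ onto $x^{*\perp}$ lies in at most $e^K$ linear subspaces of $x^{*\perp}$, each of dimension at most $k+1$. Let $\mathcal E$ be the event that the preceding conclusion holds for $W$ on each of them and for $\Gamma$, and that
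$$\|e_0\|^2\le\sigma\tau^2\ell.$$
The last condition follows from Lemma 1 at $t=0$, once $C_0$ is so large that $e^{-\lambda_0}\le\sigma$. Since $\ell\ge C_0K/2$, we obtain $\mathbb P(\mathcal E^c)\le C/\ell$.

**Step 3: contraction.** Call $J$ *light* if $\|b_J\|^2\le\sigma\tau^2\ell$. A light set has $|J|\le\sigma\ell$ and $\|b_J\|\le\rho\|b\|$.

For $x\in\mathcal M$, write $x-x^*=\gamma x^*+h$ with $h\perp x^*$. Then $u=\gamma b+Wh$, and $Wh$ is spread. So for light $J$,
$$\|u\|^2\ge(1-\rho)\big(\gamma^2\|b\|^2+\|Wh\|^2\big)\ge\ell\|x-x^*\|^2/5,$$
$$\|u_J\|\le\rho\big(|\gamma|\|b\|+\|Wh\|\big)\le1.5\rho\|u\|.$$

Suppose $S_t$ is light, as $S_0$ is. Comparison with $x^*$ in (S2) gives $\|u_{t+1}-e_t\|^2\le(1+\rho^2)\|e_t\|^2$. Since $e_t$ is supported on $S_t$,
$$\|u_{t+1}\|^2\le3\rho\|u_{t+1}\|\|e_t\|+\rho^2\|e_t\|^2.$$
Hence $\|u_{t+1}\|\le4\rho\|e_t\|$. By (2), $\|e_{t+1}\|\le2\|u_{t+1}\|$, so $S_{t+1}$ is light too. This proves (b).

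It follows that $\|b_S\|^2\le\frac14\sum_t\|e_t\|^2\le\sigma\tau^2\ell$. Thus $S$ is light, which proves (a).

**Step 4: the coefficients.** Let $t<H$. If $e_t=0$, then $u_{t+1}=0$ and we take all coefficients to be zero. Otherwise, use (5) to write
$$u_{t+1}=\gamma b+\varphi+\Gamma\beta,\qquad\varphi=\sum_{s\le t}\eta_se_s,$$
with $\beta_s=0$ for $s>t+1$. For $s<s'$,
$$0\le\langle e_s,e_{s'}\rangle\le\|e_{s'}\|^2\le0.08^{s'-s}\|e_s\|\|e_{s'}\|.$$
Gershgorin's theorem gives $\|\varphi\|^2\ge0.82\sum_s\eta_s^2\|e_s\|^2$.

The vector $\varphi$ is supported on the light set $S$, and $\Gamma\beta$ is spread. So the pairwise cosines among $b$, $\varphi$ and $\Gamma\beta$ are at most $\rho$ in absolute value. Therefore
$$\|u_{t+1}\|^2\ge0.8\Big(\gamma^2\|b\|^2+\sum_s\eta_s^2\|e_s\|^2+\|\Gamma\beta\|^2\Big).$$
Each of $|\gamma|\|b\|$, $|\eta_s|\|e_s\|$ and $\|\Gamma\beta\|$ is thus at most $1.25\|u_{t+1}\|\le\|e_t\|/20$. This yields
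$$\|\beta\|\le2.5\|u_{t+1}\|/\sqrt\ell,\qquad|\gamma|\le\rho,\qquad|\eta_s|\le0.08^{t-s}/20.$$
Finally, $|e_{s,i}|\le2|b_i|$, so $|\gamma b_i+\varphi_i|\le(0.01+0.11)|b_i|$. This proves (c). ∎

The proof of Theorem 1 uses only that the retained set is chosen from $y$, has at least $C_0K/2$ elements, and has magnitudes at least $\tau$. One may therefore retain the largest measurements without knowing $\|x^*\|$.

## 3. Linear Models and Trade-offs

In this section the solver is exact. We first show that Theorem 1 gives the right count. We then determine how much oversampling a fixed number of updates requires. Linear generators supply the lower bounds.

**Theorem 2.** *Fix $\theta$ and $\tau\ge C_0\max\{1,\tan\theta\}$. Let $\mathcal M$ be a linear subspace containing $x^*$ and $x_0$, of dimension at most $qm/C_0$. With probability $1-o(1)$ as $m\to\infty$,*
$$x_t\ne\pm x^*\qquad\text{for all } t\le\log^*m-C(\theta,\tau).$$

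**Theorem 3.** *Fix $\theta\in(0,\pi/2)$, an integer $T\ge2$ and $a>0$. Let $K\to\infty$, $L=\log^{(T-1)}K$ and $m=\lceil KL^a\rceil$. Put $\alpha(\theta)=\min\{\tan^2\theta,\,1/(2\cos^2\theta)\}$.*

*(i) If $a>\alpha(\theta)$, there is an admissible cutoff such that, for every $\mathcal M,x^*,x_0$ as in Section 2, $x_T=x^*$ with probability $1-o(1)$.*

*(ii) If $a<\alpha(\theta)$ and $\mathcal M$ is a $K$-dimensional subspace containing $x^*$ and $x_0$, then for every admissible cutoff, $x_T\ne\pm x^*$ with probability $1-o(1)$.*

Both lower bounds use Lemma 3 below. We write $f=\Phi(-(\tau+1)\cot\theta)$.

**Proof of Theorem 2.** Here $f$ is a constant. Apply Lemma 3 with $\mu=64/f^2$ and $T=\log^*\ell-\log^*(200\mu)$. This choice satisfies $\exp^{(T-1)}(200\mu)\le\ell$. For large $m$ we have $\ell\ge\log m$, so $\log^*\ell\ge\log^*m-1$. ∎

**Proof of Theorem 3.** Parametrize the cutoff by $q=L^{-s}$. Admissibility implies $0<s\le a$. Put $\kappa=K/\ell$. Gaussian tail estimates give, uniformly in $s$,
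$$\tau^2=2s\log L+o(\log L),\qquad f=L^{-s\cot^2\theta+o(1)},\qquad\kappa=L^{s-a+o(1)}.$$
Hence
$$f^2+\kappa f=L^{-\psi(s)+o(1)},\qquad\psi(s)=\min\{2s\cot^2\theta,\ a-s+s\cot^2\theta\}.$$
If $\theta\le\pi/4$, the maximum of $\psi$ on $[0,a]$ is $a\cot^2\theta$, attained at $s=a$. If $\theta\ge\pi/4$, it is $2a\cos^2\theta$, attained at $s=a\sin^2\theta$. In both cases $\max\psi=a/\alpha(\theta)$. Also, $K\le\ell\le m$ gives $L\le\log^{(T-1)}\ell<2L$ for large $K$.

*(i)* Fix $s\in(0,a)$ with $\psi(s)>1$. The cutoff is admissible for large $K$. Let
$$D=\frac1\ell\sum_ig_{0,i}^2\mathbf 1\{|g_{0,i}|\ge\tau\cot\theta\}.$$
By Markov's inequality, $D\le L^{-s\cot^2\theta+o(1)}$ with probability $1-o(1)$. By (2),
$$\|(g_0)_{S_0}\|^2\le\ell D,\qquad\|b_{S_0}\|^2\le\ell D\tan^2\theta.$$

Write $x_1-x^*=\gamma x^*+\zeta v+h$ with $h\perp x^*,v$. Then $u_1=\gamma b+\zeta g_0+Wh$. The possible vectors $h$ lie in at most $e^K$ fixed subspaces of dimension at most $k+1$, and on these $W$ is independent of $e_0$. The Gaussian norm bound and a union bound give
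$$|\langle Wh,e_0\rangle|\le5\sqrt K\,\|h\|\|e_0\|$$
for all such $h$, with probability at least $1-e^{-K}$.

Exactness gives $\|u_1\|^2\le2\langle u_1,e_0\rangle$. Lemma 2(a) bounds each of $|\gamma|,|\zeta|,\|h\|$ by $\sqrt{5/\ell}\,\|u_1\|$. Combining these estimates,
$$\|u_1\|^2\le C(\theta)(D+\kappa)\|e_0\|^2\le C'(\theta)\,\ell D(D+\kappa)\le\ell L^{-\psi(s)+o(1)}.$$
By (3), step $1$ has level $2L$ for large $K$. Apply (4) at steps $1,\dots,T-1$. Since $\exp^{(T-1)}(2L)>\ell$, we obtain $x_T=x^*$.

*(ii)* We have $qmf\to\infty$, since $qm\ge K$ and $L\le\log K$. Lemma 3(a) gives
$$\|\beta^{(1)}\|^2\ge c\tau^2(f^2+\kappa f)\ge\tau^2L^{-a/\alpha(\theta)-o(1)}.$$
As $a/\alpha(\theta)<1$, Lemma 3(b) applies with $\mu=L/400$. ∎

**Lemma 3.** *Let $\mathcal M$ be a $k$-dimensional subspace containing $x^*$ and $x_0$. Let $\tau$ be admissible, and suppose $qmf\to\infty$. Let $\mu\ge1$ and $T\ge2$ depend only on $Ax^*$ and satisfy $\exp^{(T-1)}(200\mu)\le\ell$. With probability $1-o(1)$:*

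*(a) $\|\beta^{(1)}\|\ge\tau f/8$. If $k\to\infty$, then also $\|\beta^{(1)}\|\ge\tau\sqrt{kf/\ell}/15$.*

*(b) If $\|\beta^{(1)}\|\ge\tau/\sqrt\mu$, then $x_t\ne\pm x^*$ for all $t\le T$.*

*Proof.* We work on $\mathcal E$. Let $P$ be the orthogonal projector onto $B\mathcal M\cap b^\perp$. We first show that, for $t<H$,
$$\|\beta^{(t+1)}\|\ge\frac{\|Pe_t\|}{3\sqrt\ell}\ge\frac{\tau|S_t|}{2\ell}. \tag{6}$$

The vector $u_{t+1}$ is the projection of $e_t$ onto $B\mathcal M$. Let $u'=u_{t+1}-\gamma b$, with $\gamma$ from Lemma 2(c). Then $\|u'\|\ge\|Pe_t\|$. Since $\mathcal M$ is linear, Lemma 2(a) applies to $u'$. Outside $S$, the vector $u'$ agrees with $\sum_s\beta_s^{(t+1)}g_s$. Thus
$$2\sqrt\ell\,\|\beta^{(t+1)}\|\ge(1-1.5\rho)\|u'\|,$$
which gives the first inequality in (6).

For the second, note that $\|u_t\|\le\tau\sqrt\ell/2\le\|b\|/2$ for all $t$. This follows from Lemma 2(b) for $t\ge1$, and from admissibility and $\|g_0\|\le2\sqrt\ell$ for $t=0$. In particular, $x_t\ne-x^*$. It also gives $Pu_t=u_t-\gamma'b$ with $|\gamma'|\le1/2$. By (2),
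$$\langle e_t,Pu_t\rangle\ge2\|b_{S_t}\|^2-2|\gamma'|\|b_{S_t}\|^2\ge\tau^2|S_t|.$$
Hence $\|Pe_t\|\ge2\tau|S_t|/\sqrt\ell$, and (6) follows.

Let $I=\{i:|b_i|\le\tau+1\}$. Since $\Phi(-\tau-1)/\Phi(-\tau)\le e^{-\tau}\le1/4$, we have $|I|\ge\ell/2$ with probability $1-o(1)$ over $Ax^*$. We assume this from now on.

*(a)* The indices in $I$ belong to $S_0$ independently, each with probability at least $f$. Thus $|S_0|\ge f\ell/4$ with probability $1-o(1)$, and (6) gives the first bound.

For the second, let $W'$ represent $W$ in an orthonormal basis of $\mathcal M\cap\{x^*,v\}^\perp$. It is an $\ell\times(k-2)$ standard Gaussian matrix, independent of $e_0$. Let $Q$ project onto $b^\perp$. The columns of $QW'$ lie in the range of $P$. Also $\|Qe_0\|\ge0.99\|e_0\|$, because $S_0$ is light. With probability $1-o(1)$,
$$\|Pe_0\|\ge\frac{\|W'^\top Qe_0\|}{\|W'\|}\ge\frac{(\sqrt k/2)\,\|Qe_0\|}{2\sqrt\ell}\ge\frac{\tau\sqrt{kf}}5,$$
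where we used $\|e_0\|\ge\tau\sqrt{f\ell}$. Now apply (6).

*(b)* Put $\mu_1=\mu$ and $\mu_{t+1}=\exp(40(t+1)\mu_t)$. The numbers $\nu_t=100(t+1)\mu_t$ satisfy $\nu_1=200\mu$ and $\nu_{t+1}\le e^{\nu_t/2}$. The hypothesis therefore gives $\mu_T\le\sqrt\ell$. It also gives $T\le\log^*\ell\le H$.

For $1\le t<T$ and $\varsigma\in\{\pm1\}^{t+1}$, consider the indices $i\in I$ with
$$\varsigma_s\operatorname{sign}(b_i)\,g_{s,i}\le-4\sqrt{\mu_t}\qquad\text{for all }0\le s\le t. \tag{7}$$
They satisfy (7) independently, each with probability
$$\xi_t=\Phi(-4\sqrt{\mu_t})^{t+1}\ge\mu_{t+1}^{-0.4}.$$
Here we used $\Phi(-z)\ge e^{-z^2}$ for $z\ge4$.

By Chebyshev's inequality, every $\varsigma$ has at least $\xi_t\ell/4$ such indices, except with probability at most $2^{t+4}/(\xi_t\ell)\le\mu_{t+1}/\ell$. These failure probabilities sum to at most $2\mu_T/\ell\le2/\sqrt\ell$.

Suppose $\|\beta^{(t)}\|\ge\tau/\sqrt{\mu_t}$, and take $\varsigma=\operatorname{sign}\beta^{(t)}$. For an index $i\in I$ satisfying (7), Lemma 2(c) gives
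$$\operatorname{sign}(b_i)(b_i+u_{t,i})\le\tfrac32(\tau+1)-4\sqrt{\mu_t}\,\|\beta^{(t)}\|_1<0.$$
So $i\in S_t$. By (6),
$$\|\beta^{(t+1)}\|\ge\tau\xi_t/8\ge\tau/\sqrt{\mu_{t+1}}.$$
By induction, $\beta^{(t)}\ne0$ for every $1\le t\le T$. Lemma 2(c) then gives $u_t\ne0$, so $x_t\ne x^*$. ∎

The lower bounds concern Algorithm 1 with admissible cutoffs, not all recovery methods. All three theorems assume real, noiseless measurements, and we have not optimized the constants.
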